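# The limit of normal approximation for Yule's nonsense correlation of two i.i.d. Gaussian paths: a quadrature approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ be the empirical correlation of two independent copies of a centered Gaussian process, computed in continuous or discrete time with deterministic nonnegative weights. We prove that, for every $N\ge2$,
$$d_{Kol}\big(\sqrt N\rho,\mathcal N(0,1)\big)\ge\exp(-CN^{1/3}\ln N),$$
where $C$ is universal. For large $N$, the bound is attained, up to the value of $C$, by Ornstein-Uhlenbeck paths observed at $\lceil N^{4/3}\rceil$ nearly uncorrelated times with suitable weights. As a consequence, consider Ornstein-Uhlenbeck paths started at $0$ with drift $\theta$, and their ordinary Pearson correlation scaled by $\sqrt{\theta T}$, where $\theta T\ge2$. The infimum of its distance to $\mathcal N(0,1)$ over all finite sets of sampling times in $[0,T]$ is $\exp(-\Theta((\theta T)^{1/3}\ln(\theta T)))$. The proof turns normality into an equal-weight quadrature problem for the covariance eigenvalues.

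## 1 Introduction

This paper determines how close to a normal law Yule's nonsense correlation can be. Let $X_1,X_2$ be independent copies of a centered Gaussian process. Let $m$ be a deterministic finite positive measure on the time axis, such that the paths lie in $L^2(m)$ and are not almost surely constant there. The statistic is
$$\rho:=\frac{Y_{12}}{\sqrt{Y_{11}Y_{22}}},\qquad Y_{ij}:=\int(X_i-\bar X_i)(X_j-\bar X_j)\,dm,\tag{1}$$
where $\bar X_i$ is the $m$-average of $X_i$. The main example is a pair of Ornstein-Uhlenbeck (OU) processes,
$$dX_i(t)=-\theta X_i(t)\,dt+dW^i(t),\qquad X_i(0)=0,\quad\theta>0.\tag{2}$$
Lebesgue measure on $[0,T]$ gives the continuous statistic $\rho(T)$. Counting measure on a finite set $S$ gives the Pearson correlation $\rho_S$.

Yule [16] observed in 1926 that $\rho$ does not concentrate for random walks. Its limiting variance in that case was computed by Ernst, Shepp and Wyner [7]. For OU paths, $\sqrt{\theta T}\rho(T)$ is asymptotically normal [6]. Douissi, Es-Sebaiy and Viens [4] bounded the Kolmogorov distance by a multiple of $T^{-1/2}\ln T$, and optimized a regular sampling mesh to keep that rate with discrete data. Ernst and Huang [5] obtained $n^{-1/2}\sqrt{\ln n}$ for AR(1) data. Correlated paths and moderate deviations are treated in [3] and [17]. These works fix the observation scheme or let only its mesh vary. We know of no earlier lower bound valid for all schemes.

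We carry the optimization begun in [4] over all times, all weights and all covariances. Theorem 7 shows that, for every $N\ge2$,
$$d_{Kol}\big(\sqrt N\rho,\mathcal N(0,1)\big)\ge e^{-CN^{1/3}\ln N}.\tag{3}$$
Here $N$ plays the role of an effective sample size. Theorem 10 constructs weighted OU observations that attain (3), up to the constant. With the normalization $N=\theta T\ge2$ of [4], this gives
$$e^{-C(\theta T)^{1/3}\ln(\theta T)}\le\inf_{S\subset[0,T]\text{ finite}}d_{Kol}\big(\sqrt{\theta T}\rho_S,\mathcal N(0,1)\big)\le e^{-c(\theta T)^{1/3}\ln(\theta T)}.\tag{4}$$
The sets used in (4) cluster near time $0$, and we do not bound their size. A more regular example uses $n$ equally spaced observations, a mesh of order $\ln n$ and bounded weights, and has error at most $\exp(-cn^{1/4}\ln n)$. We make no claim about the exact rate for uniform weights. For linear statistics, the fact that good weights can beat the Berry-Esseen rate is due to Klartag and Sodin [10].

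The method starts from rotation invariance [6]. As Pillai [14] showed, it implies that the law of $\rho$ is determined by that of $Y_{11}/Y_{22}$. Normality of $\rho$ therefore prescribes the product $\mathbf E[Y_{11}^s]\,\mathbf E[Y_{11}^{-s}]$. We show that this forces the covariance eigenvalues to imitate a density with a square-root edge.

Eigenvalues have unit mass, and the last unit of mass of such a density occupies an interval of length $N^{-2/3}$. Polynomials resolve that interval once their degree is of order $N^{1/3}$. So about $N^{1/3}$ moments can be matched, and each one gains a power of $N$.

The cubic relation between nodes and degree at a square-root edge is known for Chebyshev-type quadratures [11, 8]. We borrow two devices from that theory: localized test polynomials, as in Gilboa and Peled [8], and Kane's topological existence argument [9] (see also [1]). Our use of saddle integrals modulo exponentially small errors follows analytic stationary phase [15].

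Section 2 collects the tools and reduces the problem to the denominator of $\rho$, which is analyzed in Section 3. Section 4 proves the lower bound, and Section 5 gives the construction.

## 2 Preliminaries

Positive constants $c,C$ may change from line to line. The letter $\nu$ denotes a large parameter, and $\omega:=\nu^{-2/3}$.

### 2.1 Elements of Gaussian and complex analysis

- **Spectral representation.** By the Karhunen-Loève expansion, $Y_{ij}=\sum_l\lambda_lZ_l^iZ_l^j$, with i.i.d. standard normal $Z_l^i$ and summable $\lambda_1\ge\lambda_2\ge\dots\ge0$. We put
$$Q:=\tfrac12Y_{11},\qquad\varphi(z):=\mathbf E e^{zQ}=\prod_l(1-z\lambda_l)^{-1/2},\qquad M(u):=\mathbf E(Q/\nu)^{\nu u}.$$
For small $z$, and for $\operatorname{Re}u>0$ when the moment is finite,
$$\varphi(z)=\sum_{j\ge0}M(j/\nu)\frac{(\nu z)^j}{j!},\qquad M(-u)=\frac{\nu^{\nu u}}{\Gamma(\nu u)}\int_0^\infty y^{\nu u-1}\varphi(-y)\,dy.\tag{5}$$

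- **Two-constants theorem.** Suppose a holomorphic function is bounded by $K$ on a domain and by $\varepsilon$ on part of the boundary. It is then bounded by $\varepsilon^\alpha K^{1-\alpha}$ at points where that part has harmonic measure $\alpha$.

- **Laplace's method** [13, Ch. 4]. Let $\Phi(v,z)$ and $\beta(v,z)$ be holomorphic and bounded on a bidisc of fixed size about $(v_1,z_1)$. Assume $\Phi_v=0$ and $|\Phi_{vv}|\ge c$ at the center, and let $\nu'\ge c\nu$. The *local integral* is the integral of $e^{\nu'\Phi+\beta}\,dv$ over a short fixed segment centered at $v_1$, in the direction of steepest descent. For $z$ in a smaller fixed disc, it equals
$$\pm\big(-2\pi/(\nu'\Phi_{vv})\big)^{1/2}e^{\nu'\Phi+\beta+E(z)},$$
evaluated at the critical point $v(z)$, with $E$ holomorphic and $O(1/\nu)$. The integrand is exponentially smaller at the ends of the segment. By Cauchy's theorem, nearby base points therefore give functions $E$ that differ by $O(e^{-c\nu})$. For large $v_1,z_1$, we work in the relative variables $v/v_1,z/z_1$, after dividing the integrand by a function of $z$.

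- **Patching.** Let a region of size polynomial in $\nu$ be covered by polynomially many pieces, with overlaps of width at least $c$. Suppose holomorphic functions on the pieces agree up to $O(e^{-c\nu})$ on the overlaps. Then one holomorphic function on the region is within $O(e^{-c'\nu})$ of each of them. To obtain it, glue them by a partition of unity and subtract the Cauchy transform of the $\bar\partial$-derivative of the result.

- **Polynomial inequalities** [2]. A trigonometric polynomial $q$ of degree at most $k$ satisfies $\|q'\|_p\le k\|q\|_p$ for $p=1,\infty$ (Bernstein) and $\|q\|_\infty\le Ck\|q\|_1$ (Nikolskii). For the sup norm on a fixed interval $I$, an algebraic polynomial of degree at most $k$ satisfies $\|P'\|\le Ck^2\|P\|$ (Markov) and
$$|P(z)|\le\|P\|\exp\big(Ck\operatorname{dist}(z,I)^{1/2}\big).\tag{6}$$

### 2.2 A reference law

Set
$$V:=\frac{(Y_{11}-Y_{22},\,2Y_{12})}{Y_{11}+Y_{22}},\qquad W:=\frac V{\sqrt{1-|V|^2}},\qquad R:=V_1.$$
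Then $W_2=\rho/\sqrt{1-\rho^2}$ and $Y_{11}/Y_{22}=(1+R)/(1-R)$. Rotating the pair $(X_1,X_2)$ shows that the laws of $V$ and $W$ are rotation invariant.

Let $Y^\circ$ be the Gram matrix of two independent standard normal vectors of common dimension $2\mathsf J+2$, where $\mathsf J$ is Poisson with mean $N/2$. Quantities built from $Y^\circ$ carry the same superscript. Define the even entire function
$$G(u):=\mathbf E\Big[(Y^\circ_{11}/Y^\circ_{22})^{Nu/2}\;\Big|\;|R^\circ|\le1/\sqrt3\Big].$$

Let $u_c:=2/\sqrt{27}$, and let $r=r(u)$ be the root of $r-r^3=u$ with $r(0)=0$. It maps the plane slit along $\pm[u_c,\infty)$ conformally onto $\{3(\operatorname{Re}r)^2-(\operatorname{Im}r)^2<1\}$, where $|\arg(1-r^2)|\le\pi/3$. Put
$$g(u):=-r^2+u\ln\frac{1+r}{1-r},\qquad\text{so that}\qquad g'(u)=\ln\frac{1+r}{1-r}.$$
Let $\Omega_\eta$ be the disc $|u|<N^{10}$ minus the two sectors $\pm\{u_c-\eta+te^{i\alpha}:t\ge0,\ |\alpha|\le\eta\}$.

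**Lemma 1.** *(i) We have $d_{Kol}(\sqrt N\rho^\circ,\mathcal N(0,1))\le e^{-N/2}$ and $\mathbf P(|V^\circ|>1/2)\le Ce^{-cN}$. The density of $R^\circ$, and that of $\rho^\circ$ on $[-1/2,1/2]$, are at most $C\sqrt N$.*

*(ii) Fix a small $\eta>0$. For large $N$ there is an even function $a$, holomorphic near $\overline{\Omega_\eta}$, real on the real axis and bounded uniformly in $N$, such that*
$$\ln G(u)=\tfrac N2g(u)+\tfrac16\ln(1-u^2/u_c^2)+a(u)+O(e^{-cN})\tag{7}$$
*in a fixed complex neighborhood of $[-u_c+2\eta,u_c-2\eta]$.*

**Proof.** Given $\mathsf J=j$, the densities of $\rho^\circ$ and $R^\circ$ are
$$\frac{j!\,(1-x^2)^{j-1/2}}{\sqrt\pi\,\Gamma(j+1/2)},\qquad\frac{\Gamma(j+3/2)(1-x^2)^j}{\sqrt\pi\,j!}.$$
Put $\nu=N/2$ and $y=\nu(1-x^2)$. Summing over $j$ gives the densities
$$\sqrt{\nu/\pi}\;e^{-\nu}\big(e^y\operatorname{erf}\sqrt y+(\pi y)^{-1/2}\big),\qquad\tfrac12e^{-\nu}\,{}_1F_1(3/2;1;y).$$
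Since $e^y\operatorname{erfc}\sqrt y\le(\pi y)^{-1/2}$, the first dominates the $\mathcal N(0,1/N)$ density on $(-1,1)$. By Kummer's asymptotics [12, §13.7], the second equals
$$\sqrt{\nu/\pi}\,(1-x^2)^{1/2}e^{-\nu x^2}\big(1+O(1/y)\big)$$
for large $y$ with $|\arg y|\le5\pi/12$. It is at most $C\sqrt Ne^{-\nu x^2}$ on $(-1,1)$. These facts and rotation invariance give (i).

For (ii), the phase $-x^2+u\ln\frac{1+x}{1-x}$ has derivative $2(u-x+x^3)/(1-x^2)$. Its critical point is $r(u)$, where the second derivative is $-2(1-3r^2)/(1-r^2)$. Laplace's method applies uniformly near $\overline{\Omega_\eta}$, with $\nu'=\nu(1+|r|^2)$. The local integrals are
$$\pm e^{\nu g(u)}(1-r^2)(1-3r^2)^{-1/2}e^{E(u)}.$$
Patch the functions $E$, and symmetrize under $u\mapsto-u$ and conjugation. Since $|r|\asymp|u|^{1/3}$ at infinity, the function
$$a:=E+\ln(1-r^2)-\tfrac12\ln(1-3r^2)-\tfrac16\ln(1-u^2/u_c^2)$$
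is bounded. For real $u$, the point $r(u)$ is the unique maximum of the phase on $[-1/\sqrt3,1/\sqrt3]$. So near the real segment, $G$ equals the local integral up to a factor $1+O(e^{-cN})$. ∎

The next lemma is a stability version of the reduction in [14].

**Lemma 2.** *Let $\varepsilon\ge\mathbf P(|V^\circ|>1/2)$. If one of $d_{Kol}(\rho,\rho^\circ)$ and $d_{Kol}(R,R^\circ)$ is at most $\varepsilon$, then the other is at most $C\sqrt N\varepsilon^{1/5}$.*

**Proof.** We may assume that $\varepsilon$ is small, which excludes $\lambda_2=0$. For $U=W$ or $U=V$, each coordinate of $U$ is within Kolmogorov distance $\varepsilon$ of that of $U^\circ$. In either case $\mathbf P(|V|>3/4)\le6\varepsilon$.

By rotation invariance and integration by parts on $[-1,1]$, the characteristic functions of $U$ and $U^\circ$ differ by at most $C\varepsilon(1+|\xi|)$ at $\xi\in\mathbb R^2$. Fourier inversion gives
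$$|\mathbf Eh(V)-\mathbf Eh(V^\circ)|\le C\varepsilon\|h\|_{C^4}$$
for $h$ supported in $|V|\le0.9$. Apply this to the indicator of $\{\rho\le x\}$ or $\{R\le x\}$, smoothed at width $\eta$ and multiplied by a fixed cutoff. The resulting bound is $C(\varepsilon\eta^{-4}+\sqrt N\eta)$. Take $\eta=\varepsilon^{1/5}$. ∎

## 3 The denominator term

In view of (5), a candidate $B$ for $\ln M$ defines a candidate for $\varphi$:
$$\varphi_B(z):=\sum_{0\le j\le\delta\nu}e^{B(j/\nu)}\frac{(\nu z)^j}{j!}.$$
Here $\delta>0$ is any sufficiently small constant.

### 3.1 A zero-free disc

**Lemma 3.** *Let $\nu$ be large.*

*(i) If $\lambda_1\le6$ and $\nu\le\sum\lambda_l\le4\nu$, then $M$ has a holomorphic logarithm of size $O(\nu)$ on a fixed disc about $0$.*

*(ii) The same holds for $\varphi_B$, if $B$ is holomorphic and $O(\nu)$ on a fixed disc about $0$, real on the real axis, and $B(0)=0$.*

**Proof.** We begin with crude bounds. Concavity of the logarithm gives $\varphi(-y)\le(1+6y)^{-\nu/12}$, so $M(-1/24)\le e^{C\nu}$ by (5). Also $M(1/24)\le\varphi(1/24)\le e^{C\nu}$. Jensen's inequality and the bound $|B(j/\nu)|\le Cj$ then give, near $0$,
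$$|M(u)|\le e^{C\nu|u|},\qquad|\varphi_B(z)|\le e^{C\nu|z|}.\tag{8}$$

Next we change variables so that, for small $s>0$, each function takes the form $e^{\nu d(s)}\mathbf EF_s(\xi_s)$, where $\mathbf Ee^{\nu t\xi_s}=e^{\nu h_s(t)}$.

In case (i), put $\ell=\nu^{-1}\ln\varphi$ and $u=s\ell'(s)$. Let $\xi_s=Q/\nu-\ell'(s)$ under the law tilted by $e^{sQ}$. Then $F_s=e^{\nu f_s}\le1$ and $d=\ell+u\ln\ell'-u$, with
$$f_s(x)=u\ln\big(1+x/\ell'(s)\big)-sx,\qquad h_s(t)=\ell(s+t)-\ell(s)-t\ell'(s).$$

In case (ii), put $b=B/\nu$ and $z=se^{-b'(s)}$. Let $\nu(\xi_s+s)$ be Poisson with mean $\nu s$. Then $F_s(x)=e^{\nu f_s(x)}\mathbf 1_{\{s+x\le\delta\}}$ and $d=s+b-sb'$, with
$$f_s(x)=b(s+x)-b(s)-xb'(s),\qquad h_s(t)=s(e^t-1-t).$$

In both cases $d,f_s,h_s$ are holomorphic in $s$, and $d(s)=O(s)$. For $|s|\le s_0$ and small $x,t$, we have $|f_s(x)|\le p|x|^2$ and $|h_s(t)|\le q|t|^2$, with constants satisfying $pq\le Cs_0$. Fix $s_0$ so that $4e\sqrt{pq}\le1/2$. Then fix $\delta$ small, and restrict to $|s|\le\delta/2$.

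Let $j_0$ be the largest even integer not exceeding $2\nu p\delta^2$. Let $a_j(s)$ be the Taylor coefficients of $e^{\nu f_s}$, and $\mu_j(s)$ the holomorphic extensions of the moments of $\xi_s$. For $1\le j\le j_0$, Cauchy's estimates on the radii $\sqrt{j/(2\nu p)}$ and $\sqrt{j/(2\nu q)}$ give
$$|a_j|\le(2e\nu p/j)^{j/2},\qquad|\mu_j|\le(2eqj/\nu)^{j/2}.$$
Hence $S:=\sum_{j<j_0}a_j\mu_j$ satisfies $|S-1|\le1/3$.

For real $s>0$ and $x$ in the range of $\xi_s$,
$$\Big|F_s(x)-\sum_{j<j_0}a_jx^j\Big|\le3e^{\nu p\delta^2}(2x/\delta)^{j_0}.$$
For $|x|\le\delta/2$ this is the Taylor remainder bound, and otherwise the two terms are bounded separately. The expectation of the right side is at most $C(4e\sqrt{pq})^{j_0}=O(e^{-c\nu})$.

Thus the function under study, multiplied by $e^{-\nu d}$, differs from $S$ by $O(e^{-c\nu})$ for small $s>0$. By (8), the difference is $O(e^{C\nu|s|})$ for complex $s$. The two-constants theorem, on a small enough disc slit along a radius, makes the difference $o(1)$ on the disc of half that radius. ∎

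### 3.2 The spectral density associated with $B$

The function $\varphi'/\varphi=\frac12\sum_l(\lambda_l^{-1}-z)^{-1}$ is the Cauchy transform of a measure with atoms of mass $1/2$. We now find the density that plays the same role for $\varphi_B$.

Let $D$ be either a fixed rectangle $[-\eta,z_R]\times[0,\eta]$ or the half-disc $\{|z|\le\nu^{10},\ \operatorname{Im}z\ge0\}$. Let $B=\nu b+\beta$, where $b$ and $\beta$ may depend on $\nu$, are real on the real axis, and vanish at $0$. Put
$$\chi(u):=ue^{-b'(u)}.$$
Suppose $\psi:D\to\mathbb C$ is continuous, with $\psi(0)=0$ and $\chi(\psi(z))=z$. We assume the following, uniformly in $\nu$.

**(H1)** The functions $b,\beta$ are holomorphic on the union of the discs of radius $c(1+|u|)$ about the points $u\in\psi(D)$. On that union, $|b''|+|\beta'|\le C/(1+|u|)$. Also $|b'(0)|\le C$.

**(H2)** There is a real point $z_0$, at distance at least $c$ from the right end of $D$, such that $\psi$ is real and increasing to the left of $z_0$. Both $z_0$ and $u_0:=\psi(z_0)$ lie in $[c,C]$, and $\chi'(u_0)=0$, $\chi''(u_0)\le-c$. Outside any fixed neighborhood of $z_0$, the quantity $|1-\psi\,b''(\psi)|$ is bounded below.

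We also allow $z_0=\infty$. This means that $\psi$ is real on $D\cap\mathbb R$ and that the last bound holds throughout $D$.

**Proposition 4.** *Under (H1) and (H2), for large $\nu$, there are a constant $\delta_1>0$ and a function $H$, continuous on $D$ and holomorphic inside, such that:*

*(a) $H=\varphi_B'/\varphi_B+O(e^{-c\nu})$ for $|z|\le\delta_1$;*

*(b) $zH(z)=\nu\psi(z)+O\big(1+(|z-z_0|+\omega)^{-1}\big)$ for $|z|\ge\delta_1$;*

*(c) $|\operatorname{Im}H(x)|\le C\omega^{-1}\exp\big(-c\nu\min(1,z_0-x)^{3/2}\big)$ for real $x\le z_0$.*

**Proof.** We construct three kinds of local functions and patch their logarithmic derivatives.

*Step 1: away from $0$ and $z_0$.* Here $|\psi|\ge c$. Let $\mathrm{St}(x)=\frac1{12x}-\cdots$ be Stirling's series, truncated after $c'\nu$ terms with $c'$ small. It is $O(1/|x|)$ for $|x|\ge c\nu$. For real $x\ge c\nu$, its error is less than the first omitted term, which is $O(e^{-c\nu})$. Put
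$$F(u,z):=\Big(\frac\nu{2\pi u}\Big)^{1/2}\exp\big(B(u)+\nu u+\nu u\ln(z/u)-\mathrm{St}(\nu u)\big),$$
taking the branch with $\ln(z/u)=-b'(u)$ at $u=\psi(z)$.

The phase $b+u+u\ln(z/u)$ has first derivative $\ln(z/\chi(u))$ and second derivative $-(1-ub'')/u$. Laplace's method applies at $u=\psi(z)$ with $\nu'=\nu|u|$, and the local integral is
$$\pm(1-ub''(u))^{-1/2}\exp\big(B(u)+\nu u(1-b'(u))+O(1/\nu)\big).$$
Since $z\psi'=\psi/(1-\psi b''(\psi))$, its logarithmic derivative satisfies (b). At a real base point to the left of $z_0$, the segment of integration is symmetric under conjugation. The logarithmic derivative is then real on the real axis.

*Step 2: near $0$.* Choose $\delta_1$ much smaller than $\delta$, so that Lemma 3(ii) applies on $|z|\le4\delta_1$. Let $z\in[\delta_1/2,2\delta_1]$. The phase is strictly concave on $(0,\delta]$. So the terms of $\varphi_B(z)$ with $j/\nu$ outside the local segment are exponentially small relative to the sum. The other terms equal $\nu^{-1}F(j/\nu,z)(1+O(e^{-c\nu}))$.

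Place the ends of the segment at half-integer values of $\nu u$. By the residue theorem, the sum of these terms differs from the local integral by integrals of $F/(1-e^{\mp2\pi i\nu u})$. They run along the other three sides of rectangles of small fixed height $\eta'$ above and below the segment. On the vertical sides, $F$ is exponentially smaller than its maximum. On the horizontal sides, $F$ gains at most $e^{C\nu\eta'^2}$, while the kernel is $O(e^{-2\pi\nu\eta'})$.

Hence $\varphi_B$ and the local integral agree up to a factor $1+O(e^{-c\nu})$ on this real interval. Their logarithms are $O(\nu)$. The two-constants theorem, along a finite chain of discs, shows that their logarithmic derivatives agree up to $O(e^{-c\nu})$ on the half-annulus $\delta_1/2\le|z|\le2\delta_1$.

*Step 3: near $z_0$.* Put $s=\ln(z/z_0)$ and $v=u-u_0$. Up to a constant factor,
$$F=z^{\nu u_0}e^{\nu(\Phi(v)+sv)}A(v),\qquad\Phi(v)=\gamma v^3/3+O(v^4).$$
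Here $\gamma\asymp1$, and $A=1+O(v)$ is real on the real axis. For a small fixed $\eta''$, let $I(s)$ be the integral of $e^{\nu(\Phi+sv)}A$ along the broken line from $-\eta''$ through $0$ to $\eta''e^{i\pi/3}$. The third local function is $z^{\nu u_0}I(s)$.

Uniformly for bounded $\zeta$, rescaling gives
$$\nu^{1/3}I(\omega\zeta)=c_\gamma\operatorname{Ai}(e^{-i\pi/3}\gamma^{-1/3}\zeta)+o(1),\qquad|c_\gamma|=2\pi\gamma^{-1/3}.$$
The Airy function vanishes only on the negative axis. So for any fixed $C_1$, we have $I\ne0$ and $I'/I=O(1/\omega)$ on $\{|s|\le C_1\omega,\ \operatorname{Im}s\ge0\}$. This gives (b) and (c) there.

Now let $s=|s|e^{i\vartheta}$ be small, with $|s|\ge C_1\omega$ and $0\le\vartheta\le\pi$. With $v=(|s|/\gamma)^{1/2}w$, the phase becomes
$$\gamma^{-1/2}|s|^{3/2}\big(w^3/3+e^{i\vartheta}w+O(|s|^{1/2}|w|^4)\big).$$
The cubic has the saddle $w_*=ie^{i\vartheta/2}$, which corresponds to $\psi(z)$ by (H2). On the line $w_*+te^{i\pi/6}$, its real part lies at least $t^2/2$ below the saddle value.

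Follow this line for $|t|\le t_0$, continue along arcs about $w_*$ to the directions $\pi$ and $\pi/3$, and join the original rays. On the arcs, $\operatorname{Re}(w-w_*)^3\le0$. So for a large fixed $t_0$, the real part off the line stays below the saddle value by a fixed margin, and it decays cubically on the rays. These properties survive the small perturbation, and also a small enlargement of the range of $\vartheta$.

For $C_1$ large, Laplace's method with parameter $\nu|s|^{3/2}$ and Cauchy's estimate now give $I\ne0$ and
$$I'/I=\nu(\psi(z)-u_0)+O(1/|s|).$$
This is (b). When $|s|$ is a small constant, the same deformation shows agreement with Step 1 up to a relative error $O(e^{-c\nu})$.

Finally let $s\le-C_1\omega$. The real half of the contour contributes at least $c\nu^{-1/3}e^{c\nu|s|^{3/2}}$ to $I$. The other half contributes $O(\nu^{-1/3})$ to $I$ and $O(\nu^{1/3})$ to $I'$. The identity
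$$\operatorname{Im}(I'/I)\operatorname{Re}I=\operatorname{Im}I'-\operatorname{Re}(I'/I)\operatorname{Im}I$$
then gives (c). Patching completes the proof. ∎

## 4 Continuous observations

In this section the process and the measure $m$ are arbitrary, so discrete observations are included. Suppose that no constant makes (3) true. Then there is a sequence of pairs $(N,\lambda)$ along which $\varepsilon:=d_{Kol}(\sqrt N\rho,\mathcal N(0,1))$ is *negligible*, meaning $O(N^{-AN^{1/3}})$ for every $A$. Since $|\rho|\le1$, necessarily $N\to\infty$. Constants in this section may depend on the sequence.

Normalize so that $\lambda_1=1$, and put $\nu:=\frac12\sum\lambda_l$. With $\pi_l:=\mathbf E[\lambda_l(Z^1_l)^2/Y_{11}]$, independence and symmetry give
$$\mathbf E\rho^2=\sum\pi_l^2,\qquad\sum\pi_l=1.\tag{9}$$
Here $\mathbf E\rho^2\sim1/N$. The Cauchy-Schwarz inequality gives $\pi_1\ge(\mathbf E|Z_1^1|)^2/(2\nu)$, so $\nu\ge c\sqrt N$. By (8), $\mathbf EY_{11}^{-2}\le C\nu^{-2}$, so $\max\pi_l\le C/\nu$. Therefore
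$$c\sqrt N\le\nu\le CN.$$
Passing to a subsequence, we assume that $\kappa_N:=2\nu/N\to\kappa\ge0$. We also assume that the probability measures $(2\nu)^{-1}\sum\lambda_l\delta_{\lambda_l}$ converge to a probability measure $\sigma$ on $[0,1]$. Define
$$B(u):=\ln G(\kappa_Nu)-\ln M(-u).$$

### 4.1 Normality forces a square-root edge

**Lemma 5.** *For every fixed $A$, the Taylor coefficients of $\ln\varphi-\ln\varphi_B$ of order at most $AN^{1/3}$ are uniformly negligible.*

**Proof.** By Lemmas 1 and 2, $d_{Kol}(R,R^\circ)$ is negligible. Since $M(u)M(-u)=\mathbf E(Y_{11}/Y_{22})^{\nu u}$, the difference $M(u)M(-u)-G(\kappa_Nu)$ is negligible on $[-i/\nu,i/\nu]$. On that segment, $G(\kappa_Nu)\to1$.

Thus $\ln M-B$ is negligible on the segment, and it is $O(\nu)$ on a fixed disc by Lemmas 1 and 3. Seen from $|u|\le N^{-1/10}$, the segment has harmonic measure at least $(\frac1{10}\ln N-C)/\ln(C\nu)\ge c$ in that disc. So $\ln M-B$ is negligible for $|u|\le N^{-1/10}$.

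Now compare the series of $\varphi$ and $\varphi_B$ on $|z|\le1/\nu$. The terms with $j\le\nu N^{-1/10}$ differ negligibly. Both functions are bounded on $|z|\le2/\nu$, so the other terms contribute $O(2^{-cN^{2/5}})$, which is negligible. Since $|\varphi|\ge c$ on this disc, $\ln\varphi-\ln\varphi_B$ is negligible there. Cauchy's estimates cost at most a factor $\nu^{AN^{1/3}}$. ∎

**Lemma 6.** *With $b=B/\nu$ and $\beta=0$, hypotheses (H1) and (H2) hold on a fixed rectangle. Either $z_0$ is finite, or $z_0=\infty$ and $z_R=2$.*

**Proof.** Let $y(u)$ be the inverse of the increasing function
$$f(y):=\int\frac y{1+y\lambda}\,d\sigma(\lambda),$$
and put $u_*:=\min(f(\infty),u_c/\kappa)$. For real $u$, the phase of the integral in (5) is strictly concave in $\ln y$, and its maximizer converges to $y(u)$.

By Laplace's method and Lemmas 1 and 3, $b$ is therefore holomorphic and bounded in a fixed neighborhood of each compact subset of $[0,u_*)$. By Vitali's theorem, $\chi$ converges there to
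$$\chi_\infty(u)=y(u)\,\frac{1-r(\kappa u)}{1+r(\kappa u)}.$$
As $u\uparrow u_*$, either $\chi_\infty\to\infty$ or $\chi_\infty'\to-\infty$. If $\chi'_\infty>0$ up to and including a point where $\chi_\infty=2$, we take $z_0=\infty$.

Otherwise $\chi_\infty'$ has a first zero, with critical value $z_*>0$. We claim that this zero is simple. Put $x=z_*/(y+z_*)$ and $\tilde r=1-2x$. Then
$$\chi_\infty-z_*=\frac{(y+z_*)(\tilde r-r)}{1+r}.$$
Since $3r^2<1$, this vanishes to the same order as $\tilde r-\tilde r^3-\kappa f(y)$. Dividing the latter by $1-x$ gives
$$4x(1-2x)-\kappa\int\frac{z_*\,d\sigma(\lambda)}{x+z_*\lambda(1-x)}.$$
The integral is convex in $x$, so this expression has second derivative at most $-16$. This proves the claim, whatever $\sigma$ is.

By Hurwitz's theorem and symmetry, $\chi$ has a simple real critical point $u_0$ nearby, with $\chi''(u_0)\le-c$. The inverse function theorem and the local square-root inverse at $u_0$ define $\psi$ on a thin rectangle with $z_R=z_*+\eta$. ∎

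### 4.2 Eigenvalues cannot imitate the edge

Let $U$ be the rectangle $(-\eta,z_R)\times(-\eta,\eta)$. Take its Riemann map onto the unit disc that fixes $0$ with positive derivative, and let $J$ be that map plus its reciprocal. Then $J$ has a simple pole at $0$ and maps $\partial U$ into $[-2,2]$. On $(0,z_R)$ it decreases from $\infty$ to $2$, with $J'<0$.

Fix a large $A$ and put $K=\lfloor A\nu^{1/3}\rfloor$. The constants below do not depend on $A$, and we let $N\to\infty$ first. For a real polynomial $P$ of degree at most $5K$, put $p(z)=(z_R-z)P(J(z))$. We claim that
$$\frac12\sum_{1/\lambda_l<z_R}p(1/\lambda_l)=\frac1\pi\int_{\delta_1}^{z_R}p(x)\operatorname{Im}H(x)\,dx+O\Big(\nu\max_{[-2,2]}|P|\Big).\tag{10}$$

Indeed, $(z_R-z)\varphi'/\varphi=O(\nu)$ on $\partial U$. So the left side equals $\operatorname{Res}_0(p\varphi'/\varphi)$ up to the stated error. On $|z|=\delta_1$ we have $|p|\le C^K\max_{[-2,2]}|P|$. By Lemma 5 and Proposition 4(a), the residue may therefore be replaced by $\pi^{-1}\operatorname{Im}\int pH\,dz$ over the upper half of that circle. Deform this arc to $\partial D$. Property (b) bounds the nonreal sides, and (c) bounds the negative segment. This proves (10).

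We next build test polynomials. If $z_0$ is finite, (b) gives a constant $C_0>2$ such that
$$\omega\operatorname{Im}H\ge1\quad\text{on }[z_0+(C_0-2)\omega,\ z_0+C_0\omega].\tag{11}$$
If $z_0=\infty$, take $C_0=3$. Let $x_c\le z_0+C_0\omega$ lie in a fixed compact subset of $(\delta_1,z_R)$, and write $\zeta=(x-x_c)/\omega$. By (b) and (c), $\omega|\operatorname{Im}H|\le C(1+|\zeta|)^{1/2}$ on $[\delta_1,z_R]$. For $\zeta\le-2C_0$, we also have $\omega|\operatorname{Im}H|\le Ce^{-c|\zeta|^{3/2}}$.

Let $t_1=\cos\alpha_1$ be the zero of the Chebyshev polynomial $T_K$ with $\alpha_1$ closest to $A^{3/4}\nu^{-1/3}$. Put
$$L(x):=\frac{T_K(t)}{T_K'(t_1)(t-t_1)},\qquad t=t_1\frac{J(x)}{J(x_c)},\qquad h:=A^{-1/4}.$$
Then $|T_K'(t_1)|^{-1}\asymp h\omega$ and $1-t_1\asymp A^{3/2}\omega$. From $T_K(\cos\alpha)=\cos K\alpha$ and (6), we get:

- $L(x_c)=1$, and $L\ge1/2$ for $|\zeta|\le ch$;
- $|L|\le C\min(1,h/|\zeta|)$ for $\zeta\ge-cA^{3/2}$;
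- $|L|\le C\exp(CA|\zeta|^{1/2})$ for $\zeta<-cA^{3/2}$.

In the last range $|\zeta|$ is much larger than $A$, so the decay of $\operatorname{Im}H$ dominates the growth of $L^4$. Hence
$$\int L^4|\operatorname{Im}H|\,dx\le Ch,\qquad\int_{|\zeta|>1}|\zeta|L^4|\operatorname{Im}H|\,dx\le Ch^4.\tag{12}$$
As a polynomial in $J$, $L$ is $O(\omega)$ on $[-2,2]$. The error in (10) is therefore $O(\nu\omega^3)=o(1)$ in both of the following applications.

First suppose $1>z_0+C_0\omega$. Take $x_c=z_0+(C_0-1)\omega$ and
$$P(J)=L^4\,\frac{J(x_c+\omega)-J}{\omega}.$$
Since every $1/\lambda_l\ge1$, the left side of (10) is nonnegative. By (11) and (12), the right side is at most $-ch+Ch^4+o(1)$. This is impossible for large $A$.

Thus $1\le z_0+C_0\omega$, and we may take $x_c=1$ and $P(J)=L^4$. The eigenvalue $\lambda_1=1$ contributes $(z_R-1)/2\ge c$ to the left side of (10), and the other terms are nonnegative. The right side is at most $Ch+o(1)$. For large $A$ this is again impossible. We have proved the following theorem.

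**Theorem 7.** *There is a universal constant $C$ with the following property. For any two independent copies of a centered Gaussian process, any deterministic measure $m$ as in (1), and any $N\ge2$,*
$$d_{Kol}\big(\sqrt N\rho,\mathcal N(0,1)\big)\ge\exp(-CN^{1/3}\ln N).$$

## 5 Discrete observations

From now on $\nu=N/2$, and all constants are universal.

### 5.1 An ideal spectrum

**Lemma 8.** *For large $N$, there is $B=\nu b+\beta$ with $b'(0)=0$ that satisfies (H1) and (H2) on the half-disc of radius $\nu^{10}$, and such that*
$$B(u)+B(-u)=\ln G(u)+O(e^{-cN})\tag{13}$$
*on a fixed disc about $0$. Moreover $z_0=0.189\ldots$, $|\psi(z)|\le C|z|^{1/2}$, and $\operatorname{Im}\psi(x)\asymp(x-z_0)^{1/2}$ for $x>z_0$.*

**Proof.** Let $\tau(u)$ be the root of $\tau-\tau^3=u$ with $\tau(0)=1$. It maps $\mathbb C\setminus[u_c,\infty)$ conformally onto
$$\mathcal H:=\{\operatorname{Re}\tau>0,\ 3(\operatorname{Re}\tau)^2-(\operatorname{Im}\tau)^2>1\}.$$
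Define $b$ by $b(0)=b'(0)=0$ and
$$e^{b'(u)}=\frac4{\tau(1+\tau)^2}=\frac{4(1-\tau)}{u(1+\tau)}.$$
The roots of $x^3-x+u$ are $r(u)$, $\tau(u)$ and $-\tau(-u)$. This cubic takes the same value at $x=1$ and $x=-1$. Writing out that equality gives $e^{b'(u)-b'(-u)}=(1+r)/(1-r)$, and hence $b(u)+b(-u)=g(u)$.

We have
$$\chi=\Pi(\tau):=\tfrac14\tau^2(1-\tau)(1+\tau)^3.$$
The critical points of $\Pi$ are $0$, $-1$ and $(1\pm\sqrt{13})/6$. Its maximum on $\mathbb R$ is $z_0=\Pi(\tau_0)$, where $\tau_0=(1+\sqrt{13})/6>1/\sqrt3$, and this maximum is nondegenerate.

All critical values are real. So the inverse branch equal to $1$ at $z=0$ extends continuously to the closed upper half-plane, with $\operatorname{Im}\tau\le0$. It lies in $[\tau_0,\infty)$ for real $z\le z_0$. At all other points it is nonreal, and
$$2|\arg\tau|+|\arg(\tau-1)|+3|\arg(\tau+1)|=\pi-\arg z.$$
The three arguments therefore sum to less than $\pi$ in absolute value. This gives $\operatorname{Im}(\tau-\tau^3)>0$ and $\tau\in\mathcal H$.

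Thus $\psi:=\tau-\tau^3$ inverts $\chi$. At infinity, $\psi\sim-2\sqrt{-z}$ and $1-\psi b''(\psi)\to2$. This yields (H2), the part of (H1) concerning $b$, and the bounds on $\psi$.

Let $\Gamma_+$ be the right half of the positively oriented boundary of $\Omega_\eta$. For small $\eta$, every $u\in\psi(D)$ is at distance at least $c(1+|u|)$ from $\Gamma_+$. With $a$ from Lemma 1, set
$$\beta(u):=\tfrac16\ln(1-u/u_c)+\frac1{2\pi i}\int_{\Gamma_+}a(v)\Big(\frac1{v-u}-\frac1v\Big)dv.$$
Since $a$ is bounded, $\beta$ satisfies (H1). Since $a$ is even, Cauchy's formula shows that the integral terms at $u$ and $-u$ add up to $a(u)-a(0)$ near $0$. Now (7) and $G(0)=1$ give (13). ∎

### 5.2 Choice of the weights

Put
$$\Lambda:=1/z_0<6,\qquad n:=\lceil N^{4/3}\rceil,\qquad k:=\lfloor\varepsilon_0N^{1/3}\rfloor,$$
where $\varepsilon_0$ is a small constant. Let $\mathcal P$ be the space of real polynomials of degree at most $k$ that vanish at $0$. Norms and maxima are taken on $[0,\Lambda]$. For $P\in\mathcal P$, define
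$$\mathcal V(P):=\int_0^\Lambda|P'|,\qquad\mathcal L(P):=2\operatorname{Res}_{z=0}\Big(P(1/z)\frac{\varphi_B'(z)}{\varphi_B(z)}\Big).$$
With $\varphi$ in place of $\varphi_B$, the last expression would equal $\sum P(\lambda_l)$.

**Lemma 9.** *If $\varepsilon_0$ is small and $N$ is large, then $\mathcal L(P)+3\mathcal V(P)<n\max P$ for every nonzero $P\in\mathcal P$.*

**Proof.** Express the residue through $H$, and deform the contour to $\partial D$ as in (10). On the large arc, $|P(1/z)|\le Ck^2\nu^{-10}\|P\|$, so this arc contributes $O(\|P\|)$. By (6) and Proposition 4, the real points $x\le z_0+C_0\omega$ also contribute $O(\|P\|)$, because $k\sqrt\omega\le1$. For $C_0$ large, (b) gives $\operatorname{Im}H\asymp\nu(x-z_0)^{1/2}/x$ at the remaining points.

Substituting $\lambda=1/x$, we obtain
$$\mathcal L(P)=\int P\,d\mu_N+O(\|P\|).$$
Here $\mu_N$ has density comparable to $N\lambda^{-3/2}(\Lambda-\lambda)^{1/2}$ on its support $[\nu^{-10},\,1/(z_0+C_0\omega)]$.

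Write $\lambda=\Lambda(1-\cos\alpha)/2$ and $q=(\Lambda-\lambda)P/\lambda$, and let
$$\mathcal I:=\int_0^\Lambda|P|\,\lambda^{-3/2}(\Lambda-\lambda)^{1/2}d\lambda=\int_0^\pi|q|\,d\alpha.$$
Nikolskii's inequality gives $\|q\|\le Ck\mathcal I$. Since $q$ vanishes at $\lambda=\Lambda$, Markov's inequality gives $\|P\|\le Ck^3\mathcal I$. Bernstein's inequality, with the integral split at $\alpha=\pi-1/k$, then gives
$$\mathcal V(P)\le k\int_0^\pi|P|\,d\alpha\le\|P\|+Ck^3\mathcal I\le Ck^3\mathcal I.$$

Let $d=c_1/k^2$, with $c_1$ a small constant. The two end intervals of length $d$ contribute at most $C\sqrt{c_1}\,\mathcal I$ to $\mathcal I$. For $\varepsilon_0$ small, $[d,\Lambda-d]$ lies in the support of $\mu_N$. Its $\mu_N$-mass is at most $CNk$, and on it $P\le2\max P-|P|$. Hence
$$\mathcal L(P)+3\mathcal V(P)\le CNk\max P-(cN-Ck^3)\mathcal I.$$
Since $\max P\ge0$ and $\mathcal I>0$, a small $\varepsilon_0$ gives the result. ∎

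**Theorem 10.** *There are universal constants $c,N_0>0$ with the following property. Let $X_1,X_2$ be independent solutions of (2), let $N\ge N_0$, and let $n=\lceil N^{4/3}\rceil$. Let $0<t_1<\dots<t_n$ satisfy $\operatorname{Corr}(X_1(t_j),X_1(t_{j+1}))\le N^{-3}$ for all $j<n$. Then there are $w_1,\dots,w_n\in(0,6)$ such that the measure $m=\sum_jw_j\delta_{t_j}/\operatorname{Var}X_1(t_j)$ gives*
$$d_{Kol}\big(\sqrt N\rho,\mathcal N(0,1)\big)\le\exp(-cN^{1/3}\ln N).$$

**Proof.** *Step 1: weights and eigenvalues.* Correlations of the OU process multiply along the time axis. The correlation matrix of the observations is therefore within $3N^{-3}$ of the identity in operator norm.

Let $w\in(0,\Lambda)^n$. Before centering, the ordered eigenvalues are within $3\Lambda N^{-3}$ of the ordered $w_j$. Centering subtracts a rank-one form, so the eigenvalues $\lambda_j(w)$ interlace with them. By Markov's inequality and $nk^2N^{-3}\to0$,
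$$\Big|\sum P(\lambda_j(w))-\sum P(w_j)\Big|\le2\mathcal V(P),\qquad P\in\mathcal P.\tag{14}$$

*Step 2: matching moments.* We adapt Kane's argument [9]. Give $\mathcal P$ a Euclidean norm. For $P$ in the closed unit ball, let $\pi_P$ be the probability measure on $[0,\Lambda]$ with density proportional to $e^{\xi P}$. Let $w_j(P)$ be its quantile of order $(j-\frac12)/n$. These quantiles are continuous in $P$, and
$$\Big|\sum P(w_j(P))-n\int P\,d\pi_P\Big|\le\mathcal V(P).$$
As $\xi\to\infty$, $\int P\,d\pi_P\to\max P$ uniformly on the unit sphere.

Assign to $P$ the linear form
$$\tilde P\longmapsto\sum\tilde P\big(\lambda_j(w(P))\big)-\mathcal L(\tilde P).$$
For large $\xi$ and $P$ on the sphere, (14) and Lemma 9 make this form positive at $\tilde P=P$. We thus have a continuous vector field on the ball that points outward on the sphere. By Brouwer's theorem it has a zero.

For the corresponding weights, $\varphi$ and $\varphi_B$ have the same Taylor coefficients through order $k$. By (5),
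$$\ln M(j/\nu)=B(j/\nu),\qquad0\le j\le k.$$

*Step 3: the Kolmogorov distance.* The case $j=1$ gives $\sum\lambda_l\sim2\nu$, so Lemma 3(i) applies. The function $\ln M-B$ is $O(\nu)$ on a fixed disc and has $k+1$ zeros within $k/\nu$ of the origin. Dividing out these zeros and using the maximum principle gives
$$|\ln M(u)-B(u)|\le C\nu(C\nu^{-1/10})^{k+1},\qquad|u|\le\nu^{-1/10}.$$
By (13), the characteristic functions of $\ln(Y_{11}/Y_{22})$ and $\ln(Y_{11}^\circ/Y_{22}^\circ)$ differ by at most $\varepsilon:=N^{-ck}$ at frequencies $|s|\le\nu^{9/10}$.

For $|s|>\nu^{9/10}$, polar coordinates in $\mathbb R^n$ write $Y_{11}$ as a $\chi^2_n$ variable times an independent factor. Hence
$$|\mathbf EY_{11}^{is}|\le\frac{|\Gamma(n/2+is)|}{\Gamma(n/2)}\le(1+s^2/n^2)^{-n/4}\le e^{-cN^{7/15}}.$$
The same bound holds for $Y^\circ$ given $\mathsf J$, except on the event $2\mathsf J+2>n$, which has probability $O(e^{-cN})$.

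Both logarithms have bounded first absolute moments. So their characteristic functions differ by at most $C\min(|s|,\varepsilon)$ for every $s$. Esseen's smoothing inequality with cutoff $1/\varepsilon$ gives
$$d_{Kol}(R,R^\circ)\le C\varepsilon\big(\ln(1/\varepsilon)+\sqrt N\big).$$
Lemmas 2 and 1(i) finish the proof. ∎

**Corollary 11.** *For independent solutions of (2) and $\theta T\ge2$, the bounds (4) hold with universal constants.*

**Proof.** The lower bound is Theorem 7. For bounded $\theta T$, the upper bound holds after decreasing $c$, since every symmetric law is within $1/2$ of $\mathcal N(0,1)$.

Otherwise put $N=\theta T$. Since $\operatorname{Corr}(X_1(s),X_1(t))\to0$ as $s\downarrow0$, the times in Theorem 10 can be chosen backwards from $t_n=T$. Approximate the masses of $m$ by fractions $p_j/q$, and replace $t_j$ by $p_j$ distinct nearby times. By continuity of the paths, the resulting Pearson correlations converge almost surely to the weighted one. The normal distribution function is continuous, so the bound passes to the infimum. ∎

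**Example 12.** Take $t_j=j\Delta_n$ for $1\le j\le n$, with $\theta\Delta_n\ge3\ln n$. For large $n$, Theorem 10 with $N=n^{3/4}$ gives bounded weights such that
$$d_{Kol}\big(n^{3/8}\rho,\mathcal N(0,1)\big)\le\exp(-cn^{1/4}\ln n).$$
Conversely, no choice of $n\ge2$ times, weights and normalization does better than $\exp(-Cn^{1/3}\ln n)$. For $2\le N\le2n$ this is Theorem 7, and for $N<2$ it follows from $|\rho|\le1$. For $N>2n$, (9) gives $\mathbf E\rho^2\ge1/n$, so the distance is at least $1/(4n)$. Our bounds are sharp in terms of $N$, but we leave open the exponent in terms of $n$, between $1/4$ and $1/3$.

**Remark 13.** The weights must be deterministic in Theorem 7. By Lemma 1(i), the uncentered correlation of a suitable random number of i.i.d. normal pairs is within $e^{-N/2}$ of the normal law.
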